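# The Price of Anarchy of Basic MAX Network Creation Games with Simultaneous Swaps and Extra Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the MAX-version of the basic network creation game with interests, each of $n$ peers swaps incident edges to reduce its maximum distance to the peers it is interested in. We ask how much power the peers need before equilibria on general graphs become efficient. A peer may swap all of its edges at once and add $k\ge 0$ further edges for free.

For complete interests, we show that the worst case price of anarchy is $n^{\Theta(1/\log(k+2))}$, up to absolute constant factors. In particular, it is polynomial for every fixed $k$. The earlier trade-off of Alon et al. (SPAA 2010) has exponent $1/(k+1)$ and concerns peers that change at most $k$ edges. Unlike Alon et al., we do not require that deleting an edge strictly hurts both of its endpoints.

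For interest graphs with independence number at most $M$, we prove the upper bound $\mathcal O\big(M(n/M)^{\log 3/\log(k+5)}\big)$. If $M$ exceeds a constant depending on $k$, we determine the exponent of $n/M$ asymptotically: it is $(1+o(1))/\log_2 k$ as $k\to\infty$.

# 1 Introduction

Network creation games describe networks whose links are chosen by selfish participants. In the *basic network creation game* of Alon et al. [1], edges have no price, and a player acts by swapping an incident edge for another one. Cord-Landwehr, Hüllmann, Kling, and Setzer [3] added *interests*: a player cares only about its neighbors in a given interest graph. Their players may also perform several swaps simultaneously.

When players minimize their maximum distance, trees are well understood. Their price of anarchy is $\Theta(\sqrt n)$, and it is $\mathcal O(M)$ if the interest graph has independence number $M$ [3]. On general graphs it is $\Theta(n)$, but the bad example in [3] has very sparse interests. The case of complete interests was left open there.

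Behind this lies a broader question. A bad equilibrium may be stable only because its players can do so little. For example, the torus of diameter $\Theta(\sqrt n)$ from [1] stops being stable once a player may swap all four of its edges. One might hope that simultaneous swaps, perhaps with a few free edges, remove all equilibria of polynomial cost. We show that they do not, and we determine the rate at which additional power helps.

## 1.1 Model & Notions

An instance consists of a set $V$ of players (nodes), a connected *connection graph* $G=(V,E)$, and an *interest graph* $G_I=(V,I)$ without isolated nodes. Both graphs are simple and undirected. We write $I(v)$ for the neighborhood of $v$ in $G_I$, $d$ for the distance in $G$, and $B(v,t):=\{u\mid d(u,v)\le t\}$. The *private cost* of $v$ is
$$c(v):=\max_{u\in I(v)}d(v,u),$$
and the *social cost* is the sum of all private costs.

Let $k\ge0$ be an integer. In a *$k$-step*, a player $v$ replaces its neighborhood in $G$ by any set of at most $\deg(v)+k$ other nodes, such that the graph stays connected. The step is *improving* if it decreases $c(v)$. A graph without improving $k$-steps is a *$k$-equilibrium*. Since dropping edges never helps, the $0$-equilibria are exactly the MAX-equilibria of [3].

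As in [3], the *social optimum* is the least social cost of a tree on $V$. It lies between $|V|$ and $2|V|$, as a star shows. For $n\ge2$ and $1\le M\le n$, let $\mathrm{PoA}_k(n,M)$ be the largest ratio between the social cost of a $k$-equilibrium and the social optimum. The maximum ranges over instances with at most $n$ players whose interest graph has independence number at most $M$. The case $M=1$ is that of *complete interests*.

Logarithms written $\log$ have base two, and $[t]:=\{1,\dots,t\}$.

## 1.2 Related Work

Fabrikant et al. [5] introduced network creation games with priced edges. Demaine et al. [4] introduced the maximum distance objective, and Halevi and Mansour [6] studied interests for the sum of distances.

The closest result to ours is due to Alon et al. [1]. Their $(k+1)$-dimensional tori have diameter $\Omega(n^{1/(k+1)})$ and are stable against inserting or swapping up to $k$ edges at one node. This gives a trade-off between the diameter and the power of the players. These tori are also *deletion-critical*: deleting an edge strictly increases the cost of both endpoints. That condition is not part of the model of [3], and we do not claim it for our graphs. Conversely, the tori are not equilibria under unrestricted simultaneous swaps (Remark 2.15).

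Lavrov, Loh, and Messegué [8] constructed graphs of diameter $2^j-1$ on words of length $j$, in which words without a common letter are at maximum distance. Schlegel [10] used unused letters in these graphs to defeat all deviations in the maximum distance game with edge price one, and thereby showed that its price of anarchy is unbounded. To resist $k$ insertions in this way, the alphabet needs about $(k+1)j$ letters. The resulting diameter is $n^{\Theta(1/(\log(k+2)+\log\log n))}$, which is subpolynomial for every fixed $k$.

We borrow several ideas. Stability is certified by a common distant node, as in [1, 10]. Our coin exchange is modeled on the moves in Sierpiński graphs [7], and Lemma 2.7 uses the median splits of a k-d tree [2]. Section 2.1 adapts the ball growing arguments of [4, 8], and Section 3.1 adapts the random covering method of Rogers [9].

## 1.3 Our Contribution

Our main result is a construction of $k$-equilibria with complete interests in which every player has cost $n^{\Omega(1/\log(k+2))}$ (Theorem 2.5). To our knowledge, this is the first polynomial lower bound for complete interests under unrestricted simultaneous swaps, even for $k=0$. For large $k$, it also improves the exponent $1/(k+1)$ of [1]: equilibria of diameter $n^{1/t}$ can withstand $2^{\Omega(t)}$ insertions, where the tori withstand $t-1$. Our hidden constant is small, so we do not improve the bounds of [1] for players restricted to a few edge changes.

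We complement this by the upper bound $\mathcal O(M(n/M)^{\log3/\log(k+5)})$ (Theorem 2.1). It extends the connection between independent sets and private costs from trees to general graphs, and it shows that the order of our exponent is right. For $M\ge M_0(k)$, we also find the leading constant of the exponent as $k\to\infty$ (Corollary 3.3).

# 2 Maximum Distance Games on General Graphs

We first bound the private costs from above, then give the main construction, and finally derive the price of anarchy.

## 2.1 Private Cost Upper Bound

**Theorem 2.1** *Let $G$ be a $k$-equilibrium with at most $n$ players whose interest graph has independence number at most $M\le n$. Then the diameter of $G$, and hence every private cost, is at most $900\,M(n/M)^{\log3/\log(k+5)}$.*

*Outline of the proof:* Nodes of small cost lie close to a maximal independent set of $G_I$. A long shortest path therefore meets $M$ disjoint large balls in which every node has high cost. In such a ball, tripling the radius multiplies our lower bound on the number of nodes by $k+5$.

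**Definition 2.2** *For an integer $R\ge1$, a node $z$ is* $R$-deep *if it is the midpoint of a shortest path of length $2R$ and every node of $B(z,R)$ has private cost at least $10R$.*

An $R$-deep node is also $R'$-deep for $1\le R'\le R$.

**Lemma 2.3** *In the setting of Theorem 2.1, let $R:=\lfloor\operatorname{diam}(G)/(100M)\rfloor$. If $R\ge1$, there is an $R$-deep node $z$ with $|B(z,R)|\le n/M$.*

**Proof.** Let $J$ be a maximal independent set of $G_I$. Every node outside $J$ has an interest in $J$, so $c(v)\ge d(v,J)$ for all $v$.

On a shortest path of length $\operatorname{diam}(G)$, mark the $2M$ nodes at positions $40R,80R,\dots,80MR$. Each node of $J$ has distance less than $20R$ from at most one marked node. Thus at least $M$ marked nodes have distance at least $20R$ from $J$. They are $R$-deep, and their balls of radius $R$ are disjoint. □

**Lemma 2.4** *Let $s\ge2$ and let $z$ be $(3s+1)$-deep in a $k$-equilibrium. Then $B(z,3s+1)$ contains $k+5$ disjoint balls of radius $s-1$ with $(s-1)$-deep centers.*

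**Proof.** Let $\dots,z_{-2},z_{-1},z,z_1,z_2,\dots$ be the path from Definition 2.2. Call a node *far* if its distance from $z$ is at least $3s+1$.

Suppose that every shortest path from $z$ to a far node starts with $z,z_1,z_2$ or with $z,z_{-1},z_{-2}$. Then $z$ can replace its neighbors $z_1,z_{-1}$ by $z_2,z_{-2}$. All far nodes get closer, and every other node ends at distance at most $3s+1<c(z)$. This step would be improving.

Hence some shortest path to a far node branches off at a node $v\in\{z_{-1},z,z_1\}$. So $v$ has three distinct neighbors $w_1,w_2,w_3$, each on a shortest path of length $3s$ starting at $v$.

Let $P$ be the set of nodes at distance $2s$ from $v$ that lie on a shortest path of length $3s$ starting at $v$. Let $Q\subseteq P$ be a maximal subset with pairwise distances at least $2s-1$. Every node of $P$ is joined to $Q$ by a path of length at most $2s-2$, and such a path avoids $v$.

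Assume $|Q|\le k+3$, and let $v$ replace $w_1,w_2,w_3$ by $Q$. Now $v$ is within distance $2s-1$ of every node of $P$. So all nodes formerly at distance at least $3s$ get closer. Each $w_i$ is within distance $4s-2$, so all remaining nodes are within distance $7s<c(v)$. This is an improving $k$-step, a contradiction.

Thus $Q\cup\{v\}$ has at least $k+5$ nodes. Their balls of radius $s-1$ are disjoint and lie in $B(z,3s+1)$. Each of these nodes is the midpoint of a shortest path of length $2s$, and is therefore $(s-1)$-deep. □

**Proof of Theorem 2.1.** Let $R$ be as in Lemma 2.3. The case $R=0$ is immediate. Put $R_i:=3^{i+1}-2$, so that $R_{i+1}=3(R_i+1)+1$. By Lemma 2.4 and induction, the ball of radius $R_i$ around an $R_i$-deep node has at least $(k+5)^i$ nodes.

Choose $i$ with $R_i\le R<R_{i+1}$. Lemma 2.3 gives $(k+5)^i\le n/M$. The claim follows from $\operatorname{diam}(G)<100M(R+1)\le900M\cdot3^i$. □

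## 2.2 The Order of the Exponent is Tight

**Theorem 2.5** *There is an absolute constant $C$ with the following property. For all integers $k\ge0$ and $m\ge10$, there is a $k$-equilibrium with complete interests and at most $(k+2)^{Cm}$ players in which every private cost is at least $2^m$.*

*Outline of the proof:* We want a graph of diameter $D\approx2^{m+2}$ in which any $q$ nodes have a common node at distance $D$, where $q>k$. A torus achieves this with $q$ dimensions and about $D^q$ nodes. We need only $D^{\mathcal O(\log q)}$ nodes, and proceed in three steps.

1. We extend a grid of dimension about $\log q$ to a graph $Z$ of diameter $D$. It provides common distant nodes only for a small family of *light* $q$-tuples, whose points are sums of few scaled unit steps (Lemma 2.8).
2. We build a graph $X$ whose nodes have $\mathcal O(q)$ coordinates in $Z$. The coordinates share a small supply of such steps, which we call *coins*. Any $q$ nodes are therefore light in some coordinate. Coins can be passed on during a walk without losing a single step, so the diameter remains $D$ (Lemma 2.11).
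3. We reduce the maximum degree below $q/2$, so that even a player who swaps all of its edges selects fewer than $q$ nodes (Lemma 2.13).

**Remark 2.6** *Let $c(v)\le R$. Suppose that for every set $S$ of at most $\deg(v)+k$ nodes, some $x\in I(v)$ has $d(S,x)\ge R-1$. Then $c(v)=R$ and $v$ has no improving $k$-step. Indeed, if $v$ chooses the neighborhood $S$, a shortest path from $v$ to $x$ consists of an edge to $S$ followed by a path in $G-v$.*

Fix integers $p\ge2$ and $m\ge10$, and put
$$q:=2^p-1,\qquad L:=2^{m+1}-2,\qquad D:=2L+1,\qquad \rho:=2^{m-3},\qquad r:=D-4\rho .$$
Then $L<16\rho\le D$, $L<r$, and $3^p\le q^2$. We write $\|\cdot\|$ for the maximum norm, and call $z,z'\in\mathbb Z^p$ adjacent if $\|z-z'\|=1$.

A tuple $F=(z_1,\dots,z_q)$ of points of $\mathbb Z^p$ is *light* if $\|z_i\|\le\rho$ for all $i$ and
$$z_i=\sum_{j=0}^{m-1}2^j(\delta_{ij}+\delta'_{ij}),\qquad \delta_{ij},\delta'_{ij}\in\{-1,0,1\}^p,$$
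where at most $m$ of these $2mq$ vectors are nonzero. The set $\mathcal F$ of light tuples satisfies
$$|\mathcal F|\le\binom{2mq}{m}3^{pm}\le(2eq^3)^m\le q^{5m}.\tag{1}$$

**Lemma 2.7** *For every $F\in\mathcal F$ there is a function $g_F:\mathbb Z^p\to\mathbb Z_{\ge0}$ such that:*

1. *$g_F$ vanishes on the points of $F$, and changes by at most one between adjacent points;*
2. *$\|z\|-\rho\le g_F(z)\le\|z\|+\rho$ for all $z$;*
3. *every $z$ has a neighbor $z'$ with $g_F(z')=g_F(z)+1$.*

**Proof.** Split the points of $F$ at a median of their first coordinates. At most $2^{p-1}-1$ points lie strictly on either side. Split each of these two groups at a median of its second coordinates, and continue in this way, using threshold $0$ for an empty group. After $p$ rounds all groups are empty.

Each sequence of sides $\sigma\in\{-1,1\}^p$ yields a vector of thresholds $t^\sigma\in\mathbb Z^p$ with $\|t^\sigma\|\le\rho$. Here $t^\sigma_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Define
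$$g_F(z):=\max\Big\{\|z\|-\rho,\ \max_\sigma\min_i\sigma_i(z_i-t_i^\sigma)\Big\}.$$
For any $z$, we can choose the signs one after another so that every $\sigma_i(z_i-t^\sigma_i)$ is nonnegative. Hence $g_F\ge0$. For a point of $F$, no $\sigma$ makes all these terms positive, so $g_F$ vanishes there. The rest of properties 1 and 2 is immediate from the formula.

For property 3, take $z'=z+\sigma$ if the maximum is attained by the term of $\sigma$. Otherwise, take a neighbor of larger norm. □

**Lemma 2.8** *There is a graph $Z$ with $q^{\mathcal O(m)}$ nodes, maximum degree less than $q^3$, and diameter at most $D$, such that:*

1. *$Z$ contains the grid $U:=\{z\in\mathbb Z^p\mid\|z\|\le r\}$ as an induced subgraph. Moreover, $d_Z(0,z)=\|z\|$ for $z\in U$, and all other nodes have distance more than $r$ from $0$.*
2. *For every $F\in\mathcal F$, some node $x_F$ has distance $D$ from all points of $F$.*

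**Proof.** *Construction.* Let $\partial U$ be the set of points of norm $r$. We use rooted trees in which every node has at most $q$ children and all leaves have depth $\rho/2$. Such a tree exists for any number of leaves from $1$ to $q^{\rho/2}$. This is enough for what follows, by (1), $|U|\le(2D)^p\le q^{5m}$, and $5m\le\rho/2$. Add the following to $U$.

- For each $b\in\partial U$, add a tree $T_b$ with root $b$ and leaves indexed by $\mathcal F$.
- For each $F\in\mathcal F$, add a tree $T_F$ with a new root $o_F$ and leaves indexed by $\partial U$. Attach to $o_F$ a pendant path of length $\rho$, and call its end $x_F$.
- For each pair $(F,b)$, join leaf $b$ of $T_F$ to leaf $F$ of $T_b$ by a new path of length $D-2\rho-g_F(b)$, called a *connector*.

By Lemma 2.7, $D-5\rho\le g_F(b)\le D-3\rho$. So every connector has length between $\rho$ and $3\rho$. The *route* from $o_F$ to $b$ through their connector has length $D-\rho-g_F(b)\le4\rho$. Every new node lies on a route or on a pendant path. The bounds on size and degree follow, and so does property 1.

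*Distances from $x_F$.* Starting at $z\in U$, follow steps that increase $g_F$ until a point $b\in\partial U$ is reached. This takes $g_F(b)-g_F(z)$ steps. Hence
$$d_Z(o_F,z)\le D-\rho-g_F(z).\tag{2}$$

Conversely, take a simple path from $x_F$ to $z$. Let $b$ be the first node of its maximal final segment inside $U$. This segment has length at least $g_F(b)-g_F(z)$. The part before $b$ traverses an odd number of connectors.

If it traverses one connector, it consists of the pendant path and the route to $b$, and has length $D-g_F(b)$. Otherwise it contains the pendant path, a descent through $T_F$, three connectors, and an ascent through $T_b$. Its length is then at least $5\rho\ge D-g_F(b)$. Thus $d_Z(x_F,z)=D-g_F(z)$, which proves property 2.

*Diameter.* Every new node is within $4\rho$ of some root $o_F$, and two such roots are within $8\rho$ of each other. So two new nodes have distance at most $16\rho\le D$.

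Two points $z,z'\in U$ are joined through the origin by a walk of length $\|z\|+\|z'\|$. They are also joined through a root $o_F$ by a walk of length at most
$$2r-\|z\|-\|z'\|+8\rho=2D-\|z\|-\|z'\|.$$
One of these lengths is at most $D$.

By (2), a point $z\in U$ is within $D$ of every node on a pendant path. Finally, $z$ and the route from $o_F$ to $b$ lie on a closed walk of length at most
$$(D-\rho-g_F(b))+(r+\|z\|)+(D-\rho-g_F(z))\le2D,$$
by property 2 of Lemma 2.7. So $z$ is within $D$ of every node on that route. □

From now on we write $|y|:=d_Z(0,y)$ for a node $y$ of $Z$. Walks are allowed to stay at a node.

For the second step, take $K\ge2$ *accounts* and $2m+1$ *coins*, in the order
$$e_0,\ f_0,\ e_1,\ f_1,\ \dots,\ e_{m-1},\ f_{m-1},\ \text{the big coin}.$$
The *small* coins $e_j$ and $f_j$ have value $2^j$, and the big coin has value $L+1$. Thus the small coins are worth $L$ together, and all coins are worth $D$.

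An *allocation* $\omega$ gives each coin to an account. The *wealth* $\lambda_a(\omega)$ is the total value owned by account $a$. The owner of the big coin is called *rich*.

In a *purchase* by $a$, the buyer $a$ takes the first coin that it does not own from its owner, the *seller*, and returns change. The change for $e_j$ or $f_j$ is $e_0,\dots,e_{j-1}$. The change for the big coin consists of all small coins. Every purchase transfers exactly one unit of wealth to the buyer.

**Definition 2.9 (Coin graph)** *Under an allocation $\omega$, the rich account $a$ can* afford *every node $y$ of $Z$ with $|y|\le\lambda_a(\omega)$. Any other account can afford the grid points*
$$\sum_{\xi}\operatorname{value}(\xi)\,\delta_\xi,\qquad \delta_\xi\in\{-1,0,1\}^p,$$
*where $\xi$ ranges over its coins. A* state *$(\omega,y)$ consists of an allocation and an affordable* position *$y_a$ for every account $a$.*

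*The nodes of the* coin graph *$X$ are the states. Two distinct states are adjacent if every position changes by distance at most one in $Z$, and one of the following holds:*

- *one allocation arises from the other by a purchase, and only the buyer, the seller, and the rich account may change position;*
- *the allocations are equal, and only the rich account and the owner of $e_0$ may change position.*

In every state, $|y_a|\le\lambda_a(\omega)$ for all $a$. In particular, an account without coins is at the origin.

We use the following elementary fact. Suppose a collection of small coins has total value $\mu$ and largest value $2^j$, and contains each of the values $1,2,\dots,2^j$. Then every integer in $[0,\mu]$ is a subset sum. Working coordinate by coordinate, these coins represent every point of norm at most $\mu$. In particular, an owner of all small coins can afford every $y$ with $|y|\le L$.

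**Lemma 2.10 (Moving while trading)**

1. *After a purchase, the seller can afford a node within distance one of any node it could afford before.*
2. *Let $\omega_0,\dots,\omega_t$ arise from consecutive purchases by $a$, and let $\gamma_0,\dots,\gamma_t$ be any walk in $Z$. If $a$ can afford $\gamma_0$ under $\omega_0$, then it can afford $\gamma_t$ under $\omega_t$.*

**Proof.** 1. A seller that remains rich steps toward the origin, or stays there. A seller of the big coin had wealth exactly $L+1$. It also steps toward the origin or stays there, and it receives all small coins, which suffices. Any other seller assigns the vector $\delta$ of the sold coin to all coins of the change. This moves its position by $-\delta$.

2. We have $|\gamma_t|\le\lambda_a(\omega_0)+t=\lambda_a(\omega_t)$. This settles the case that $a$ is rich under $\omega_t$. Otherwise $\lambda_a(\omega_t)\le L$, so the whole walk lies in $U$ and $\|\gamma_t-\gamma_0\|\le t$. We may assume $t\ge1$.

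Among the purchased coins, let $\xi\in\{e_j,f_j\}$ come last in the order of coins. Call $\xi$ and its predecessors *low*. No other coin has changed its owner. Under $\omega_t$, account $a$ owns $\xi$ and $f_0,\dots,f_{j-1}$: it owned them just after purchasing $\xi$, and none of them is change for a low coin. So its low coins represent every point of norm at most their total value $\mu$.

Under $\omega_0$, the low coins of $a$ were worth $\mu-t$. Let $z$ be the contribution of its other coins to a representation of $\gamma_0$. Then $\|\gamma_0-z\|\le\mu-t$, and hence $\|\gamma_t-z\|\le\mu$. Thus $\gamma_t$ is affordable. □

**Lemma 2.11** *The coin graph has diameter at most $D$.*

**Proof.** Consider two states $u=(\omega,y)$ and $u'=(\omega',y')$.

*Case 1: some account $a$ has $\lambda_a(\omega)+\lambda_a(\omega')\ge D$.* Take a walk $\gamma_0,\dots,\gamma_D$ from $y_a$ to $y'_a$ in $Z$. Put $s:=D-\lambda_a(\omega)$ and $s':=D-\lambda_a(\omega')$, so $s\le D-s'$.

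Starting from $u$, let $a$ make $s$ purchases while following $\gamma$, and let the sellers move as in Lemma 2.10. This is a walk in $X$. It ends in the state where $a$ owns all coins and has position $\gamma_s$. In the same way, $s'$ steps lead from $u'$ to the state where $a$ owns all coins and has position $\gamma_{D-s'}$.

With wealth $D$, every node of $Z$ is affordable. So $a$ can follow $\gamma$ between these two states, and the total length is $D$.

*Case 2: there is no such account.* Then the rich account $a$ of $u$ differs from the rich account $b$ of $u'$. For $i\in\{a,b\}$ we have $|y_i|+|y_i'|<D$. Let $\gamma^i$ be a walk of length $D$ that takes a shortest path from $y_i$ to the origin, waits, and takes a shortest path to $y_i'$. Since $|y'_i|\le D$,
$$|\gamma^i_t|\le\max\{|y_i|-t,\ t\}.\tag{3}$$

We make $L$ steps from $u$. Account $b$ makes purchases until it owns all small coins, which takes at most $L$ steps. Afterwards the allocation stays fixed. Throughout, $a$ and $b$ follow $\gamma^a$ and $\gamma^b$, and sellers other than $a$ move as in Lemma 2.10.

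All these positions are affordable. At time $t\le L$, the rich account $a$ has wealth at least $\max\{\lambda_a(\omega)-t,L+1\}$, which suffices by (3). For $b$, Lemma 2.10 applies during the purchases. After them, $b$ owns all small coins, and (3) gives $|\gamma^b_t|\le L$.

We arrive at the state where $a$ owns the big coin, $b$ owns all small coins, and their positions are $\gamma^a_L,\gamma^b_L$. Symmetrically, $L$ steps lead from $u'$ to the state where $b$ owns the big coin, $a$ owns all small coins, and their positions are $\gamma^a_{L+1},\gamma^b_{L+1}$. These two states are adjacent through a purchase of the big coin. The total length is $2L+1=D$. □

Under an allocation, call the following accounts *active*: the rich account, the owner of $e_0$, and the owner of the first coin not belonging to the owner of $e_0$, if there is such a coin.

**Lemma 2.12** *The coin graph has at most $K^{2m+1}3^{2mp}|V(Z)|$ nodes and maximum degree at most $5K^2q^9$. Every edge at a state $u$ changes the position of at most one account that is not active in $u$.*

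**Proof.** A state is determined by its allocation, one vector for each small coin, and the position of the rich account. This gives the number of nodes.

At most $K$ purchases start from a given allocation $\omega$. Consider a purchase that ends in $\omega$, and fix its buyer and seller. The purchased coin is the big coin, $e_j$, or $f_j$, where $j$ is the least index such that the buyer owns $e_j$ under $\omega$. The coin determines the previous allocation. So at most $3K^2$ purchases end in $\omega$.

Including the option of keeping $\omega$, there are at most $5K^2$ options. In each, at most three specified accounts may move, and each has at most $q^3$ choices. This gives the degree bound.

If a purchase starts from $\omega$, its seller is active under $\omega$ by definition. If it ends in $\omega$, its buyer is active under $\omega$: the buyer is rich, or owns $e_0$, or owns $f_0$ while the seller owns $e_0$. In both cases at most one of the moving accounts is inactive. An edge that keeps the allocation moves only active accounts. □

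The degree of $X$ exceeds $q$, which is too large for simultaneous swaps. The next lemma reduces it, using the one unit of slack in Remark 2.6.

**Lemma 2.13 (Degree reduction)** *Let $\kappa,\beta,\ell$ be positive integers, $h:=2\ell$, and $\phi(t):=(h+1)t+h$. Let $Y$ be a connected graph in which every ordered pair $(w,w')$ of adjacent nodes has a label in $[\kappa]^2$. Assume that, for each $w$, every label occurs on at most $\beta^\ell$ pairs $(w,w')$.*

*Then there are a set $H$ of size $(h\kappa\beta+1)^h$, an element $*\in H$, sets $\Lambda(\tau)$ of at most $h$ labels for $\tau\in H$, and a graph $\widehat Y$ on $V(Y)\times H$ of maximum degree at most $2h\kappa\beta+3$, such that:*

1. *The distance between $(w,\tau)$ and $(x,\tau')$ is at most $\phi(d_Y(w,x))$.*
2. *Let $t\ge1$. Suppose that $d_Y(w,x)\ge t$, and that $d_Y(w',x)\ge t$ for every pair $(w,w')$ with label in $\Lambda(\tau)$. Then the distance between $(w,\tau)$ and $(x,*)$ is at least $\phi(t)-1$.*

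**Proof.** Let $H$ be the undirected de Bruijn graph on the words of length $h$ over the alphabet $([h]\times[\kappa]\times[\beta])\cup\{\bot\}$. A step deletes a letter at one end of the word and adds a letter at the other end. The diameter is at most $h$, and the degree is at most $2h\kappa\beta+2$. Put $*:=\bot^h$.

For a label $(\alpha_0,\alpha_1)$ and $(s_0,\dots,s_{\ell-1})\in[\beta]^\ell$, define a *port* of that label as the word with $i$-th letter
$$(i,\ \alpha_{i\bmod2},\ s_{i\bmod\ell}),\qquad i=1,\dots,h.$$

View a walk of length $j<h$ in $H$ as sliding a window. If the window reaches $j_1$ places to the left and $j_2$ places to the right of its start, then $h-j_1-j_2\ge h-j$ consecutive letters survive. This has three consequences.

- The word $*$ has distance $h$ from every port, since they share no letter.
- Distinct ports have distance $h$. On a shorter walk some letter survives, and its first component forces the window to return to its start. Then $2(j_1+j_2)<h$, so at least $\ell+1$ consecutive letters survive in place. These determine the port.
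- If a port is within distance $h-2$ of $\tau$, then two consecutive letters of the port occur consecutively in $\tau$. They determine its label. So the set $\Lambda(\tau)$ of labels of such ports has at most $h$ elements.

To obtain $\widehat Y$, take a copy of $H$ for every node $w$ of $Y$. In this copy, assign distinct ports with the right labels to the pairs $(w,w')$. For each edge $\{w,w'\}$, join the ports of $(w,w')$ and $(w',w)$ by an edge, called a *link*. The degree bound and property 1 are immediate.

For property 2, take a shortest path from $(w,\tau)$ to $(x,*)$. It uses $j\ge t$ links. After each link it needs at least $h$ steps to reach another port or $*$. If $j>t$, its length is at least $(t+1)(h+1)>\phi(t)$.

If $j=t$, the first link leads to the copy of a node $w'$ with $d_Y(w',x)<t$. Its label is therefore not in $\Lambda(\tau)$, and reaching this link takes at least $h-1$ steps. The total is at least $h-1+t(h+1)=\phi(t)-1$. □

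**Proof of Theorem 2.5.** Put
$$\kappa:=\lceil11\sqrt q\rceil,\qquad K:=\kappa^2,\qquad\beta:=\lceil q^{1/4}\rceil,\qquad\ell:=48,\qquad h:=96.$$
There is an absolute constant $q_0\ge3$ such that all $q\ge q_0$ satisfy
$$5K^2q^9\le q^{12}\le\beta^\ell\qquad\text{and}\qquad2h\kappa\beta+3\le q/2.$$
Choose the least $p$ with $q=2^p-1\ge\max\{q_0,2k+2\}$. Then $\log q=\mathcal O(\log(k+2))$.

Identify the accounts with $[\kappa]^2$. Label an ordered pair $(u,u')$ of adjacent states by the account that changes position and is not active in $u$. By Lemma 2.12 there is at most one such account. If there is none, choose any label.

Let $G:=\widehat X$ be the graph from Lemma 2.13. It has $q^{\mathcal O(m)}=(k+2)^{\mathcal O(m)}$ nodes and maximum degree at most $q/2$. By Lemma 2.11, its diameter is at most $R:=\phi(D)$.

We claim that any $q$ nodes $(u_1,\tau_1),\dots,(u_q,\tau_q)$ of $G$, not necessarily distinct, have a common node at distance at least $R-1$. Exclude the following accounts:

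- those active in some $u_i$, at most $3q$;
- those in some $\Lambda(\tau_i)$, at most $96q$;
- those whose small coins are worth more than $\rho$ in some $u_i$, at most $16q$ because $L<16\rho$;
- those owning more than $m$ small coins in total over $u_1,\dots,u_q$, at most $2q$.

Since $117q<K$, some account $a$ remains. It is not rich in any $u_i$, and its positions in $u_1,\dots,u_q$ form a light tuple $F$. Let $x$ be the state in which $a$ owns all coins and has position $x_F$.

Along an edge of $X$, the position of $a$ moves by at most one. Hence $d_X(u_i,x)\ge D$ by Lemma 2.8. If $(u_i,u')$ has a label in $\Lambda(\tau_i)$, then $a$ has the same position in $u'$ as in $u_i$, because $a$ is neither active in $u_i$ nor equal to that label. So also $d_X(u',x)\ge D$. By Lemma 2.13, the node $(x,*)$ proves the claim.

Now let $v$ be a player and $S$ a set of at most $\deg(v)+k\le q-1$ nodes. The claim for $S\cup\{v\}$ gives a node other than $v$ at distance at least $R-1$ from $S$. By Remark 2.6, $G$ is a $k$-equilibrium for complete interests, and every private cost equals $R\ge2^m$. □

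## 2.3 The Price of Anarchy for Complete Interests

**Theorem 2.14** *There is an absolute constant $\varepsilon>0$ such that, for all $k\ge0$ and $n\ge2$,*
$$2^{-10}\,n^{\varepsilon/\log(k+2)}\ \le\ \mathrm{PoA}_k(n,1)\ \le\ 900\,n^{\log3/\log(k+5)}.$$
*In particular, for the MAX-equilibria of [3] with complete interests, the price of anarchy lies between $\Omega(n^\varepsilon)$ and $\mathcal O(n^{0.683})$.*

**Proof.** The upper bound follows from Theorem 2.1, since the optimum costs at least one per player.

For the lower bound, let $\varepsilon:=1/C$ with $C$ from Theorem 2.5, and put $m:=\lfloor\varepsilon\log n/\log(k+2)\rfloor$. If $m<10$, the claimed bound is below one and holds trivially. Otherwise Theorem 2.5 gives an equilibrium with at most $n$ players and ratio at least $2^{m-1}\ge n^{\varepsilon/\log(k+2)}/4$. □

**Remark 2.15** *The tori of [1] give no lower bound in this model. Their nodes are the points of $\mathbb Z_{2t}^p$ whose coordinates have equal parity, with edges from $z$ to $z+\sigma$ for $\sigma\in\{-1,1\}^p$. The distance is the largest cyclic distance in a coordinate, so every cost is $t$. For $t\ge4$, the origin can replace each neighbor $\sigma$ by $2\sigma$. Every other node in the orthant of $\sigma$ is within distance $t-2$ of $2\sigma$, along a path avoiding the origin. So this $0$-step is improving.*

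# 3 The Exponent for Many Extra Edges

In this section we determine the leading constant of the exponent as $k\to\infty$, provided that $M$ is at least a constant depending on $k$.

## 3.1 A Sharper Private Cost Upper Bound

The following proof uses only insertions. Together with Theorem 2.5, it shows that $1/\log k$ is also the right order of the exponent, as $k\to\infty$, when players may insert $k$ edges but cannot swap.

**Theorem 3.1** *In the setting of Theorem 2.1, let $p\ge1$ be an integer with $k>2^{p+1}p\ln(12p)$. Then the diameter of $G$ is $\mathcal O\big(pM(n/M)^{1/p}\big)$, with an absolute hidden constant.*

**Proof.** Let $R$ be as in Lemma 2.3. We may assume $R\ge1$, and let $z$ be the node given by that lemma. Put $\eta:=1/(6p)$ and $t_0:=36p$. We claim that
$$|B(v,t)|\ge(t/t_0)^p\quad\text{for all nodes $v$ and real $t\ge0$ with }d(z,v)+t\le R.\tag{4}$$
For $v=z$ and $t=R$, this gives $R\le36p\,(n/M)^{1/p}$ and proves the theorem.

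Claim (4) is trivial for $t\le t_0$. Let $t>t_0$, assume (4) for all radii up to $t/2$, and suppose that it fails for $B(v,t)$.

Let $P$ be the set of nodes at distance $s:=\lfloor t/2\rfloor$ from $v$. Let $Q\subseteq P$ be a maximal subset with pairwise distances greater than $\eta t$. The balls of radius $\eta t/2$ around the nodes of $Q$ are disjoint and lie in $B(v,t)$. By (4) for these balls,
$$|Q|\le(2/\eta)^p=(12p)^p.$$
Again by (4), for each $u\in Q$ the ball $B(u,(1-3\eta)t/2)$ contains at least a fraction $((1-3\eta)/2)^p\ge2^{-p-1}$ of $B(v,t)$.

Choose $k$ nodes of $B(v,t)$ independently and uniformly. The probability that one of these balls contains no chosen node is at most
$$(12p)^p\exp(-k2^{-p-1})<1.$$
So there is a set $W$ of at most $k$ nodes meeting all these balls. Every node of $P$ is then within distance
$$(1-3\eta)t/2+\eta t=t/2-\eta t/2\le s-2$$
of $W$. If $v$ adds edges to $W$, all nodes at distance at least $s$ get closer. Since $c(v)\ge10R>s$, this step is improving, a contradiction. □

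## 3.2 The Leading Constant is Tight for Larger Independent Sets

The next construction uses satellites to create social cost, as does the linear lower bound in [3].

**Theorem 3.2** *For $k\ge0$, let $p$ be the least positive even integer with $2^p>3(4\cdot2^{p/2}+k+6)$. There is a constant $M_0=M_0(k)$ such that, for all $M_0\le M\le n$,*
$$\mathrm{PoA}_k(n,M)\ge\frac{1}{16M_0}\,M\,(n/M)^{1/p}.$$

**Proof.** Let $s$ and $N$ be positive integers.

*Cells.* Let $T$ be the torus on $\mathbb Z_{4s}^p$ from Remark 2.15. Label the pair $(z,z+\sigma)$ by $\sigma$, and identify the $2^p$ labels with $[\kappa]^2$ for $\kappa:=2^{p/2}$. A *cell* is a copy of the graph $\widehat T$ from Lemma 2.13 with $\beta=\ell=1$. Its degree is at most $4\kappa+3$.

Two distinct nodes $(w,\tau)$ and $(x,\tau')$ of a cell are interested in each other if $d_T(w,x)\le s$. Their distance is then at most $R:=\phi(s)$. Cutting $T$ into boxes of side $s$ partitions the cell into at most $4^p$ cliques of the interest graph.

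The *targets* of a node $(z,\tau)$ are its $2^p$ interests $(z+s\sigma,*)$. The points $z+s\sigma$ have pairwise distance $2s$ in $T$. So each node of $T$ has distance less than $s$ from at most one of them. Each set $\Lambda(\cdot)$ has at most two labels, and each label occurs once at a node. Hence Lemma 2.13 gives:

$(\dagger)$ *Any node of a cell is within distance $R-2$, inside the cell, of at most three targets of a given player.*

*The network.* In each cell, call $(0,*)$ and $((s,\dots,s),*)$ its *terminals*. Their distance in the cell is at least $s$. Take $2k+4$ *hubs*, and join each pair of hubs by its own chain of $N$ cells. In a chain, an edge joins the second terminal of each cell to the first terminal of the next. The two remaining terminals are joined to the two hubs. All pairs of hubs then have the same distance $\Gamma\ge Ns+2$.

Attach to every hub as many leaves, called *satellites*, as there are nodes constructed so far. In addition to the interests within cells, each hub and its adjacent terminals are interested in each other, and so are any two satellites.

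*Equilibrium.* Hubs have cost one and cannot improve.

A cell node $v$ has cost at most $R$ and degree at most $4\kappa+4$. Given a set $S$ of at most $\deg(v)+k$ nodes, let $S'$ consist of the two terminals of the cell of $v$ and the nodes of $S$ in that cell. Then $3|S'|\le3(4\kappa+k+6)<2^p$. By $(\dagger)$, some target of $v$ has distance at least $R-1$ from $S'$ inside the cell. Every path from $S$ to this target ends with a segment inside the cell that starts in $S'$. So Remark 2.6 applies.

A satellite has degree one and cost $\Gamma+2$. Every node has distance less than $\Gamma$ from at most two hubs. For any set $S$ of at most $k+1$ nodes, at least two hubs therefore have distance at least $\Gamma$ from $S$. One of them is not the player's own hub, and its satellites have distance at least $\Gamma+1$ from $S$. Again Remark 2.6 applies.

*Counting.* For a suitable $M_0=M_0(k)$, the instance has at most $M_0Ns^p$ players and independence number at most $M_0N$. Choose $N:=\lfloor M/M_0\rfloor$ and $s:=\lfloor(n/M)^{1/p}\rfloor$. At least half of the players are satellites. The ratio to the optimum is thus at least $Ns/4\ge M(n/M)^{1/p}/(16M_0)$. □

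In Theorem 3.1 we can take $p=\log k-\mathcal O(\log\log k)$, and in Theorem 3.2 we have $p=\log k+\mathcal O(1)$. This proves the following.

**Corollary 3.3** *For all sufficiently large $k$ and all $M_0(k)\le M\le n$, up to factors depending only on $k$,*
$$M\,(n/M)^{1/(\log k+\mathcal O(1))}\ \le\ \mathrm{PoA}_k(n,M)\ \le\ M\,(n/M)^{1/(\log k-\mathcal O(\log\log k))}.$$

Theorems 2.1 and 3.2 also identify when the linear worst case of [3] can occur.

**Corollary 3.4** *For every fixed $k\ge0$ and $1\le M=M(n)\le n$, we have $\mathrm{PoA}_k(n,M)=o(n)$ if and only if $M=o(n)$.*

# 4 Outlook and Future Work

With complete interests, equilibria of polynomial cost survive simultaneous swaps and any fixed number $k$ of free edges, and the exponent decays only like $1/\log k$. We determined the leading constant of this exponent for $M\ge M_0(k)$. Whether complete interests have the same leading constant remains open.

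The exact exponent is also open for each fixed $k$. For $k=0$, there is a wide gap between our small constant $\varepsilon$ and $\log_53$, partly because the degree reduction needs a large $q$. A direct construction of small degree might narrow it. It would also be interesting to make our equilibria deletion-critical in the sense of [1].

Finally, our equilibria depend on exact coincidences between distances. We do not know whether improving steps from a typical initial network can lead to equilibria of comparable cost.
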